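# Beyond ExtraPAGE: Sharp Step Size and Optimal Complexity for Variational Inequalities That Are Lipschitz in Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\mu$-strongly monotone variational inequalities whose operator is an average of $n$ components that are $L$-Lipschitz in mean. Molodtsov et al. proved that their method ExtraPAGE uses $O(n^{3/2}\frac L\mu\log\frac1\varepsilon)$ oracle calls and left its optimality open. We improve the bound to $O(n\frac L\mu\log\frac1\varepsilon)$ and show that, for $L/\mu\gtrsim n$, no tuning of the method does better. We then determine the complexity of the problem itself, for arbitrary averaging weights $q_1\ge\dots\ge q_n$. A single-loop extragradient method with $O(\log n)$ snapshots uses
$$O\Big(\Big(n+\frac{L+\delta\,\Psi(q)}{\mu}\Big)\log\frac1\varepsilon\Big)\ \text{calls},\qquad \Psi(q)=\Big(\sum_{i=1}^n (q_i/i)^{1/3}\Big)^{3/2}\le2\sqrt n,$$
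where $\delta\le L$ measures the variance of component differences. This is never worse in order than the standard variance-reduced rate, and it can reduce the factor $\sqrt n$ in that rate to a power of $\log n$ or a constant. When $(L+\delta\Psi(q))/\mu\gtrsim n$, we prove a matching lower bound for every $q$ and all randomized algorithms.

## 1 INTRODUCTION

A variational inequality (VI) on a closed convex set $\mathcal Z\subseteq\mathbb R^d$ asks for $z^*\in\mathcal Z$ such that
$$\langle F(z^*),z-z^*\rangle\ge0\quad\text{for all }z\in\mathcal Z. \tag{1}$$
We consider operators that are expectations over finitely many components:
$$F=\sum_{i=1}^nq_iF_i,\qquad q_1\ge\dots\ge q_n>0,\qquad\sum_{i=1}^nq_i=1. \tag{2}$$

**Example 1** (Minimization and saddle points). *Convex minimization corresponds to $F=\nabla f$. A convex-concave problem $\min_x\max_yf(x,y)$ corresponds to $F=(\nabla_xf,-\nabla_yf)$.*

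**Example 2** (Weights). *An empirical average has $q_i=1/n$. Unequal weights appear when components represent devices with different amounts of data, or when an ordinary sum is rewritten for importance sampling.*

Molodtsov et al. [2025] combined the extragradient idea [Korpelevich, 1976] with the biased PAGE estimator [Li et al., 2021]. Their method, ExtraPAGE, works on $\mathcal Z=\mathbb R^d$. It starts from $z^{-1/2}=z^0$ and $G^{-1}=F(z^0)$, draws $i_t\sim q$, and iterates
$$\begin{aligned}z^{t+1/2}&=z^t-\gamma G^{t-1},\\ G^t&=\begin{cases}F(z^{t+1/2})&\text{with probability }p,\\ G^{t-1}+F_{i_t}(z^{t+1/2})-F_{i_t}(z^{t-1/2})&\text{otherwise,}\end{cases}\\ z^{t+1}&=z^t-\gamma G^t.\end{aligned}\tag{3}$$
For uniform weights, their main theorem gives the rate $(1-\gamma\mu)^T$ when $p=1/n$ and $\gamma\le1/(30Ln^{3/2})$. They attribute an extra factor $\sqrt n$ to the bias of the estimator and ask for refined bounds that settle optimality.

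We find the right step size for (3), and then the best rate available to any method. The latter depends on the weights through
$$\Psi(q)=\Big(\sum_{i=1}^n(q_i/i)^{1/3}\Big)^{3/2}.$$
Hölder's inequality gives $\Psi(q)\le\sum_ii^{-1/2}\le2\sqrt n$. For $q_i\propto i^{-s}$, the order of $\Psi(q)$ is $n^{1-s/2}$ if $1<s<2$, $\log^{3/2}n$ if $s=2$, and constant if $s>2$.

### BRIEF LITERATURE REVIEW

• **Variance reduction for VIs.** Palaniappan and Bach [2016] introduced variance reduction for strongly monotone problems. The benchmark is the complexity $O((n+\sqrt nL/\mu)\log\frac1\varepsilon)$ of Alacaoglu and Malitsky [2022], whose method uses one snapshot and negative momentum towards it. Zhou [2026] obtained the corresponding log-free residual bound for monotone inclusions. Tran-Dinh and Nguyen-Trung [2026] study biased estimators in reflected splitting methods.

• **Finer parameters.** Diakonikolas [2024] refreshes different components at different rates. Taking both of her sampling distributions proportional to $q_i^{1/3}$ gives the entry in Table 1. For uniformly weighted saddle point problems with $\delta$-similar components, Zhou et al. [2024] obtain $\widetilde O((n+(L+\sqrt n\delta)/\mu)\log\frac1\varepsilon)$ calls using an inner solver. Our $\delta$ is the operator version of the Hessian variance of Szlendak et al. [2022].

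• **Lower bounds.** For uniform weights, Han et al. [2024] and Zhou [2026] show that the factor $\sqrt n$ is necessary for methods obeying a span condition. Peng et al. [2026] treat unrestricted randomized methods for nonconvex and Polyak–Łojasiewicz minimization. These bounds do not address the dependence on $q$.

*Table 1: Oracle calls, omitting constants and the factor $\log\frac1\varepsilon$. Here $\kappa=L/\mu$.*

| Result | Bound | Case $q_i\propto i^{-2}$, $\delta=L$ |
|---|---|---|
| ExtraPAGE [Molodtsov et al., 2025] | $n^{3/2}\kappa$ (uniform $q$) | – |
| ExtraPAGE, **Theorem 1** | $n\kappa$ | $n\kappa$ |
| Alacaoglu and Malitsky [2022] | $n+\sqrt n\,\kappa$ | $n+\sqrt n\,\kappa$ |
| Diakonikolas [2024] | $n+(\sum_iq_i^{1/3})^{3/2}\kappa$ | $n+\sqrt n\,\kappa$ |
| Algorithm 1, **Theorem 2** | $n+\kappa+\Psi(q)\delta/\mu$ | $n+\kappa\log^{3/2}n$ |

### CONTRIBUTIONS

- *Sharp analysis of ExtraPAGE.* The unchanged method converges for $\gamma\le p/(16L)$. On ill-conditioned problems it can diverge for $\gamma\ge8p/L$.
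- *A faster method under the same assumptions.* Algorithm 1 is at least as good in order as every bound in Table 1, and for some weights it is polynomially better than all of them. For uniform weights it attains the rate of Zhou et al. [2024] with no inner solver and no extra logarithms.
- *Optimality for every weight vector.* We prove a matching lower bound in the ill-conditioned regime, with no span condition. In particular, for uniform $q$ and $\delta=L$, where our rate equals that of Alacaoglu and Malitsky, no improvement is possible in this regime.

### SETUP

**Notation.** Norms are Euclidean, and $P_{\mathcal Z}$ is the projection onto $\mathcal Z$. An oracle call returns $F_i(z)$ for an index $i$ and a point $z$ chosen by the method. The weights and the constants below are known. An *$\varepsilon$-solution*, $\varepsilon\le\frac12$, is a random point $\hat z$ with $\mathbb E\|\hat z-z^*\|^2\le\varepsilon\|z^0-z^*\|^2$.

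**Assumption 1. (Lipschitzness in mean.)** *There are $0<\delta\le L$ such that, for all $z,w\in\mathcal Z$,*
$$\sum_iq_i\|F_i(z)-F_i(w)\|^2\le L^2\|z-w\|^2,$$
$$\sum_iq_i\|(F_i-F)(z)-(F_i-F)(w)\|^2\le\delta^2\|z-w\|^2.$$

The first inequality is the assumption of Molodtsov et al. It implies the second with $\delta=L$, so introducing $\delta$ excludes no problem. It also implies that $F$ is $L$-Lipschitz.

**Assumption 2. (Strong monotonicity.)** *There is $\mu\in(0,L]$ such that $\langle F(z)-F(w),z-w\rangle\ge\mu\|z-w\|^2$ for all $z,w\in\mathcal Z$.*

The components need not be monotone.

## 2 ALGORITHMS AND CONVERGENCE ANALYSIS

All proofs are in Appendix B. We first treat ExtraPAGE. The Lyapunov function of Molodtsov et al. contains the inner product of the estimator error with $z^{t-1/2}-z^*$. An error survives for about $1/p$ iterations, and the iterate moves during that time. We therefore pair the error with a discounted sum of *predicted future iterates*. This is the Poisson-equation device of stochastic approximation [Benveniste et al., 1990], and it leaves a remainder that is quadratic in the errors.

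**Theorem 1.** *Let $\mathcal Z=\mathbb R^d$ and $p\in(0,1]$.*

*(a) Under Assumptions 1 and 2, iteration (3) with $\gamma\le\frac p{16L}$ satisfies*
$$\mathbb E\|z^T-z^*\|^2\le2(1-\gamma\mu)^T\|z^0-z^*\|^2.$$

*(b) Let $q$ be uniform, $n\ge2$, and $\gamma\ge\max\{8p/L,\,64\mu/L^2\}$. There is a linear problem on $\mathbb R^2$, satisfying both assumptions with $\delta=L$, on which $\sup_t\mathbb E\|z^t-z^*\|^2=\infty$ for every $z^0\ne z^*$.*

**Corollary 1.** *With $p=1/n$ and $\gamma=1/(16nL)$, ExtraPAGE finds an $\varepsilon$-solution with $O(\frac{nL}\mu\log\frac1\varepsilon)$ expected calls. If $q$ is uniform, $n\ge2$, $\delta=L$ and $L/\mu\ge\max\{n,16\}$, then every pair $(\gamma,p)$ that converges in mean square on the whole class needs $\Omega(\frac{nL}\mu\log\frac1\varepsilon)$ calls on some problem.*

In this regime ExtraPAGE has the same worst-case order as full-batch extragradient, so further progress requires a different method. We keep the coin-flip refresh but use several snapshots, refreshed at different rates.

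Let $h$ be the smallest index with $q_1+\dots+q_h\ge\frac12$, and let $K=\lceil\log_2(n/h)\rceil$. Split the indices into levels
$$I_0=\{1,\dots,h\},\qquad I_k=\{i\le n:\ 2^{k-1}h<i\le2^kh\},\quad 1\le k\le K.$$
Put $Q_k=\sum_{i\in I_k}q_i$ and $\bar F_k=Q_k^{-1}\sum_{i\in I_k}q_iF_i$. Then
$$F=\sum_{k=0}^KB_k,\qquad B_0=\bar F_0,\qquad B_k=Q_k(\bar F_k-\bar F_0)\quad(k\ge1).$$
Evaluating $B_k$ takes at most $n_k=\min\{2^kh,n\}$ calls. Define
$$S=\sum_k(n_kQ_k)^{1/3},\qquad\omega_k=\frac{(n_kQ_k)^{1/3}}S,\qquad\pi_k=\frac{\omega_k}2+\frac{n_k}{2\sum_ln_l},\qquad\beta_k=\frac{\omega_k\pi_k}{2n_k}.$$
Both $\omega$ and $\pi$ are probability vectors.

Given snapshots $w_0,\dots,w_K$, draw a level $k\sim\pi$. Then draw $i$ from $q$ conditioned on $I_k$ and, independently, $j$ from $q$ conditioned on $I_0$. Our estimator is
$$\mathcal G(z)=\sum_lB_l(w_l)+F_j(z)-F_j(w_0)+\mathbf 1_{k\ge1}\frac{Q_k}{\pi_k}\big[(F_i-F_j)(z)-(F_i-F_j)(w_k)\big].\tag{4}$$
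With the values $B_l(w_l)$ stored, it costs at most five calls. Subtracting $F_j$ cancels the part common to all components, so the variance depends on $\delta$ and not on $L$.

---
**Algorithm 1** Multilevel Extragradient

1. **Input:** $z^0\in\mathcal Z$ and a step size $\gamma>0$. Set $w_k^0=z^0$ and store $B_k(z^0)$ for all $k$.
2. **for** $t=0,\dots,T-1$ **do**
3. $\quad\bar z^t=z^t+\sum_k\beta_k(w_k^t-z^t)$
4. $\quad z^{t+1/2}=P_{\mathcal Z}(\bar z^t-\gamma\,\mathcal G(z^t))$
5. $\quad z^{t+1}=P_{\mathcal Z}(\bar z^t-\gamma\,\mathcal G'(z^{t+1/2}))$, where $\mathcal G'$ is (4) with fresh samples
6. $\quad$Draw a fresh $k\sim\pi$. With probability $1/n_k$, set $w_k^{t+1}=z^t$ and store $B_k(z^t)$. Keep every snapshot that was not reset.
7. **Output:** $z^T$
---

Line 3 extends the negative momentum of Allen-Zhu [2018] and Alacaoglu and Malitsky [2022] to several snapshots, and our descent argument follows the latter paper. Randomly refreshed snapshots appear in Kovalev et al. [2020]. Zhou et al. [2018] use several reference points for minimization.

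The parameters are chosen so that the variance has the same form as the dissipation produced by Line 3.

**Lemma 1.** *Under Assumption 1, $\mathbb E\,\mathcal G(z)=F(z)$ and*
$$\mathbb E\|\mathcal G(z)-F(z)\|^2\le\sigma^2\sum_k\beta_k\|z-w_k\|^2,\qquad\sigma=128\,\delta\,\Psi(q).$$

We measure progress by $V^t=\|z^t-z^*\|^2+\frac12\sum_k\omega_k\|w_k^t-z^*\|^2$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with $\gamma\le\frac1{4(L+\sigma)}$ satisfies*
$$\mathbb E\|z^T-z^*\|^2\le\mathbb EV^T\le\frac32\Big(1-\min\Big\{\frac{\gamma\mu}2,\frac1{24n}\Big\}\Big)^T\|z^0-z^*\|^2.$$

**Corollary 2.** *With $\gamma=\frac1{4(L+\sigma)}$, Algorithm 1 finds an $\varepsilon$-solution with*
$$O\Big(\Big(n+\frac{L+\delta\Psi(q)}\mu\Big)\log\frac1\varepsilon\Big)\quad\text{iterations and expected oracle calls.}$$

The next theorem shows that $L+\delta\Psi(q)$ is the right quantity for every $q$.

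**Theorem 3.** *Fix any weights $q$ and constants $0<\delta\le L$, $\mu>0$ with $L+\delta\Psi(q)\ge10^5n\mu$. Let $\varepsilon\le e^{-8}$. There is a dimension $d$ with the following property. Every randomized method that returns an $\varepsilon$-solution for all problems on $\mathbb R^d$ satisfying Assumptions 1 and 2 makes, on one of them, at least*
$$10^{-7}\,\frac{L+\delta\Psi(q)}\mu\log\frac1\varepsilon\quad\text{calls in expectation.}$$

The usual construction gives each component its own independent chain. It yields $\sum_i\sqrt{q_i}$ in place of $\Psi(q)$, which for $q_i\propto i^{-2}$ is only of order $\log n$. We use one common chain that stalls unless the components are queried often enough, each at its own rate. Different rates use different scales of a dyadic decomposition, and orthogonality between the scales keeps the Lipschitz constant in mean bounded.

**Remark 1.** *Suppose $F$ is only monotone and $\mathcal Z$ has diameter $D_{\mathcal Z}$. Add $\mu(z-z^0)$ to each component, with $\mu=\varepsilon/(2D_{\mathcal Z}^2)$. This leaves $\delta$ unchanged. If $z_\mu$ solves the regularized problem, then $\langle F(u),z-u\rangle\le\mu D_{\mathcal Z}^2+\|F(u)\|\|z-z_\mu\|$ for all $u,z\in\mathcal Z$. Corollary 2 therefore gives $\mathbb E\sup_u\langle F(u),z^T-u\rangle\le\varepsilon$ after $\widetilde O(n+(L+\delta\Psi(q))D_{\mathcal Z}^2/\varepsilon)$ calls.*

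## 3 DISCUSSION

On ill-conditioned problems, the dependence of ExtraPAGE on $n$ is exactly linear, while the optimal complexity is $\Theta(\frac{L+\delta\Psi(q)}\mu\log\frac1\varepsilon)$. Our lower bound requires high dimension, and we do not claim that the term $n\log\frac1\varepsilon$ is optimal when it dominates. The estimator (4) is unbiased, and we leave open whether a recursive estimator can attain the same bound for every $q$. The numerical constants have not been optimized.

# Supplementary Material

## A GENERAL INEQUALITIES

**Extragradient step.** If $y=P_{\mathcal Z}(\bar z-\gamma g)$, $z^+=P_{\mathcal Z}(\bar z-\gamma g')$ and $u\in\mathcal Z$, then
$$\|z^+-u\|^2\le\|\bar z-u\|^2-\|\bar z-y\|^2-2\gamma\langle g',y-u\rangle+\gamma^2\|g'-g\|^2.\tag{EG}$$
To see this, add the projection inequalities
$$\|z^+-u\|^2\le\|\bar z-u\|^2-\|\bar z-z^+\|^2-2\gamma\langle g',z^+-u\rangle,$$
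$$\|y-z^+\|^2\le\|\bar z-z^+\|^2-\|\bar z-y\|^2-2\gamma\langle g,y-z^+\rangle,$$
and use $2\gamma\langle g'-g,y-z^+\rangle\le\gamma^2\|g'-g\|^2+\|y-z^+\|^2$.

**Rearrangement.** Let $\nu$ be a measure on a finite set, and let $x\ge0$ be a function on that set. Its decreasing rearrangement $x^\downarrow$ is the step function that takes the values $x_a$, in decreasing order, on consecutive intervals of lengths $\nu_a$ starting at $0$. The Hardy–Littlewood inequality [Hardy et al., 1952, Ch. X] states that $\sum_a\nu_ax_a\tilde x_a\le\int x^\downarrow\tilde x^\downarrow$. Rearrangement preserves the $L^2$ norm, so
$$\int(x^\downarrow-\tilde x^\downarrow)^2\le\sum_a\nu_a(x_a-\tilde x_a)^2.\tag{HL}$$

## B PROOFS

Auxiliary notation is local to each subsection.

### B.1 Proof of Theorem 1(a)

Write $y^t=z^{t+1/2}$, $e^t=G^t-F(y^t)$ and $v^t=G^t-G^{t-1}$, with $e^{-1}=v^{-1}=0$. For $t\ge0$,
$$y^t-y^{t-1}=-\gamma(G^{t-1}+v^{t-1}),\qquad y^{t-1}=z^t+\gamma v^{t-1}.\tag{5}$$
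The point $y^t$ is determined before $G^t$ is drawn, and the conditional mean of $e^t$ is $(1-p)e^{t-1}$. Put
$$D_t=\mathbb E\|z^t-z^*\|^2,\qquad g_t=\mathbb E\|G^t\|^2,\qquad U_t=\mathbb E\big[\|e^t\|^2+\tfrac14\|v^t\|^2\big].$$

*Step 1: estimator error.* As in Molodtsov et al. [2025], the update rule and Assumption 1 give
$$\mathbb E\|e^t\|^2\le(1-p)\mathbb E\|e^{t-1}\|^2+L^2\mathbb E\|y^t-y^{t-1}\|^2,$$
$$\mathbb E\|v^t\|^2\le2p\,\mathbb E\|e^{t-1}\|^2+2L^2\mathbb E\|y^t-y^{t-1}\|^2.$$
By (5) and $3\gamma^2L^2\le\frac18$,
$$U_t\le(1-p/2)U_{t-1}+3\gamma^2L^2g_{t-1}.\tag{6}$$

*Step 2: descent.* Apply (EG), Assumption 2 and $2\|y^t-z^*\|^2\ge\|z^t-z^*\|^2-2\gamma^2\|G^{t-1}\|^2$. Since $\gamma\mu\le\frac14$,
$$D_{t+1}\le(1-\gamma\mu)D_t-\tfrac12\gamma^2g_{t-1}+\gamma^2\mathbb E\|v^t\|^2-2\gamma\,\mathbb E\langle e^t,y^t-z^*\rangle.\tag{7}$$

*Step 3: the bias term.* Let $A=\mathrm{Id}-\gamma F$ and $a=\frac{1-p}{1-\gamma\mu}\le1$. The map $A$ fixes $z^*$ and is $(1+\gamma L)$-Lipschitz. From $\gamma\mu\le\gamma L\le p/4$ we get $a(1+\gamma L)\le1-p/2$. Hence, with $A^s$ the $s$-fold composition,
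$$\Phi(y)=\sum_{s\ge0}a^s\big(A^s(y)-z^*\big)$$
is well defined and $\frac2p$-Lipschitz. It satisfies $\Phi(z^*)=0$ and $y-z^*=\Phi(y)-a\Phi(A(y))$.

Set $C_t=a\,\mathbb E\langle e^{t-1},\Phi(y^t)\rangle$. Then $\mathbb E\langle e^t,\Phi(y^t)\rangle=(1-\gamma\mu)C_t$, and therefore
$$\mathbb E\langle e^t,y^t-z^*\rangle=(1-\gamma\mu)C_t-C_{t+1}+a\,\mathbb E\langle e^t,\Phi(y^{t+1})-\Phi(A(y^t))\rangle.$$
By (5), $y^{t+1}-A(y^t)=-\gamma(e^t+v^t)$. The last term is thus at most $\frac{2\gamma}p\mathbb E[2\|e^t\|^2+\frac14\|v^t\|^2]$ in absolute value. Substituting into (7),
$$D_{t+1}-2\gamma C_{t+1}\le(1-\gamma\mu)(D_t-2\gamma C_t)-\tfrac12\gamma^2g_{t-1}+\frac{8\gamma^2}pU_t.\tag{8}$$

*Step 4: Lyapunov function.* Let $W_t=D_t-2\gamma C_t+32\gamma^2p^{-2}U_{t-1}$, so that $W_0=D_0$. We have
$$(32+8p)(1-p/2)\le32(1-\gamma\mu),\qquad3(32+8p)\frac{\gamma^2L^2}{p^2}\le\frac{120}{256}<\frac12.$$
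Thus (6) and (8) give $W_{t+1}\le(1-\gamma\mu)W_t$.

Finally, $y^t=z^t-\gamma e^{t-1}-\gamma F(z^t+\gamma v^{t-1})$, so
$$\|y^t-z^*\|\le\tfrac54\|z^t-z^*\|+\gamma\|e^{t-1}\|+\tfrac\gamma4\|v^{t-1}\|.$$
Young's inequality yields
$$2\gamma|C_t|\le\frac{4\gamma}p\mathbb E\big[\|e^{t-1}\|\|y^t-z^*\|\big]\le\tfrac12D_t+18\gamma^2p^{-2}U_{t-1}.$$
Hence $D_T\le2W_T\le2(1-\gamma\mu)^TD_0$. ∎

### B.2 Proofs of Theorem 1(b) and Corollary 1

We keep the notation $y^t,e^t$. If $z^t$ is bounded in mean square, then so are $\gamma G^t=z^t-z^{t+1}$ and $y^t$. It suffices to show that $y^t$ is unbounded in mean square.

*Case $c:=\gamma L>2$.* Take $F_i(z)=Lz$. Then $y^{t+1}=(1-2c)y^t+cy^{t-1}$. One characteristic root is positive and the other is below $-1$. Since $y^0=(1-c)y^{-1}$ with $1-c<0$, the second root has a nonzero coefficient, and $y^t$ diverges.

*Case $\gamma L\le2$.* Put $\phi=\gamma L/8\le\frac14$. The hypothesis gives $p\le\phi$ and $\gamma\mu\le\phi^2$. Identify $\mathbb R^2$ with $\mathbb C$ and define
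$$\gamma F_l(z)=(\lambda+7\phi\,e^{2\pi\mathrm il/n})z,\qquad\lambda=\gamma\mu+\mathrm i\phi,\qquad l=1,\dots,n.$$
Both assumptions hold, because $\gamma F(z)=\lambda z$ and $|\lambda|^2+49\phi^2\le64\phi^2$.

Let $d^t=y^t-y^{t-1}$ and $\xi^t=\gamma(e^t-(1-p)e^{t-1})$. The $\xi^t$ are martingale differences, and
$$\mathbb E|\xi^t|^2\ge49(1-p)\phi^2\,\mathbb E|d^t|^2\ge36\phi^2\,\mathbb E|d^t|^2.$$
They drive the linear time-invariant system
$$\gamma e^t=(1-p)\gamma e^{t-1}+\xi^t,\qquad\gamma G^t=\lambda y^t+\gamma e^t,\qquad d^{t+1}=-2\gamma G^t+\gamma G^{t-1}.$$
Consequently $d^t=\mathbb Ed^t+\sum_{j=1}^tk_j\xi^{t-j}$, where the impulse response has the generating function
$$\sum_{j\ge1}k_jx^j=-\frac{u(1-u^2)}{(p+(1-p)u)(u+\lambda-\lambda u^2)},\qquad u=1-x.$$

We claim that $36\phi^2\sum_j|k_j|^2>1$. We may assume the sum is finite, so that the formula holds for $|x|<1$. Take $u=\phi^2-\mathrm i\phi$. Then
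$$1-|x|^2\ge\tfrac{15}{16}\phi^2,\quad|1-u^2|\ge0.93,\quad|p+(1-p)u|\le2|u|,\quad|u+\lambda-\lambda u^2|\le2.28\phi^2.$$
The generating function therefore has modulus at least $1/(5\phi^2)$ at this point. Cauchy–Schwarz gives $\sum_j|k_j|^2\ge(1-|x|^2)/(25\phi^4)\ge3/(80\phi^2)$, which proves the claim.

Put $r_t=\mathbb E|d^t|^2$ and $c_j=36\phi^2|k_j|^2$. Then $r_0>0$, and orthogonality gives $r_t\ge\sum_{j=1}^tc_jr_{t-j}$. Choose $\rho\in(0,1)$ with $\sum_jc_j\rho^j>1$. If $(r_t)$ were bounded, the finite positive number $\sum_tr_t\rho^t$ would be at least $\sum_jc_j\rho^j$ times itself, a contradiction. ∎

*Proof of Corollary 1.* An iteration costs $2(1-p)+pn$ calls in expectation, so Theorem 1(a) gives the upper bound.

By Theorem 1(b), a convergent pair has $\gamma<\max\{8p/L,64\mu/L^2\}$, and hence $\gamma\mu\le\frac12$. On the scalar problem $F_i(z)=\mu z$ with $z^0>0$, induction gives $0\le y^t\le z^t$ and $z^{t+1}\ge(1-\gamma\mu)z^t$. At least $\frac1{4\gamma\mu}\log\frac1\varepsilon$ iterations are therefore needed. Each costs at least $\max\{1,pn\}$ expected calls, for a total of $\Omega(\min\{nL/\mu,L^2/\mu^2\}\log\frac1\varepsilon)$. ∎

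### B.3 Proofs of Lemma 1, Theorem 2 and Corollary 2

*Proof of Lemma 1.* The two random terms of (4) have means $B_0(z)-B_0(w_0)$ and $\sum_{k\ge1}(B_k(z)-B_k(w_k))$. This proves unbiasedness.

If $i$ is drawn from $q$ conditioned on $I_k$, Assumption 1 gives
$$\mathbb E\|(F_i-F)(z)-(F_i-F)(w)\|^2\le\delta^2\|z-w\|^2/Q_k.$$
We have $Q_0\ge\frac12\ge Q_k$ for $k\ge1$. The first random term therefore has variance at most $2\delta^2\|z-w_0\|^2$. Writing $F_i-F_j=(F_i-F)-(F_j-F)$ shows that the second has second moment at most $4\delta^2\sum_{k\ge1}\frac{Q_k}{\pi_k}\|z-w_k\|^2$. Hence
$$\mathbb E\|\mathcal G(z)-F(z)\|^2\le8\delta^2\sum_{k\ge0}\frac{Q_k}{\pi_k}\|z-w_k\|^2\le64\delta^2S^3\sum_k\beta_k\|z-w_k\|^2.$$
The last step uses $n_kQ_k=S^3\omega_k^3$ and $\pi_k\ge\omega_k/2$.

It remains to bound $S$. The sequence $a_i=(q_i/i)^{1/3}$ is decreasing and has sum $\Psi^{2/3}$. For $k\ge1$ put $m_k=2^{k-1}h$. Then $n_k\le2m_k$ and $m_kQ_k\le m_k^2q_{m_k}=(m_ka_{m_k})^3$. Monotonicity gives
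$$ha_h\le\Psi^{2/3},\qquad\sum_{k\ge1}m_ka_{m_k}\le2\Psi^{2/3}.$$
The levels $k\ge1$ thus contribute at most $2^{1/3}\cdot2\Psi^{2/3}$ to $S$.

By minimality of $h$, we have $\frac12\le q_h+\sum_{k\ge1}Q_k$. Multiply by $h$ and use subadditivity of the cube root:
$$(h/2)^{1/3}\le ha_h+\sum_{k\ge1}m_ka_{m_k}\le3\Psi^{2/3}.$$
Since $n_0Q_0\le h$, we conclude that $S^3\le250\Psi^2$. Finally, $64\cdot250\le128^2$. ∎

*Proof of Theorem 2.* Condition on the state at the start of iteration $t$. Write $z=z^t$, $y=z^{t+1/2}$, $w_k=w_k^t$, and
$$\beta=\sum_k\beta_k\le\tfrac12,\qquad R(x)=\sum_k\beta_k\|x-w_k\|^2.$$
The function $\bar z\mapsto\|\bar z-z^*\|^2-\|\bar z-y\|^2$ is affine. Line 3 therefore gives
$$\|\bar z^t-z^*\|^2-\|\bar z^t-y\|^2=(1-\beta)\big(\|z-z^*\|^2-\|z-y\|^2\big)+R(z^*)-R(y).$$
By unbiasedness, (1) and Assumption 2, $\mathbb E\langle\mathcal G'(y),y-z^*\rangle\ge\mu\,\mathbb E\|y-z^*\|^2$. By Lemma 1 and $R(z)\le2R(y)+\|y-z\|^2$,
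$$\gamma^2\mathbb E\|\mathcal G'(y)-\mathcal G(z)\|^2\le\gamma^2\mathbb E\big[\sigma^2R(y)+2L^2\|y-z\|^2+2\sigma^2R(z)\big]\le\mathbb E\big[\tfrac5{16}R(y)+\tfrac18\|y-z\|^2\big].$$
Snapshot $k$ is reset with probability $\pi_k/n_k$. The snapshot part of $V^t$ thus changes in expectation by $\beta\|z-z^*\|^2-R(z^*)$. Combining these facts with (EG),
$$\mathbb EV^{t+1}\le V^t-\mathbb E\big[2\gamma\mu\|y-z^*\|^2+\tfrac14\|y-z\|^2+\tfrac12R(y)\big].$$

Since $\sum_ln_l\le3n$, we have $\pi_k/n_k\ge\frac1{6n}$, and so $\frac12R(y)\ge\frac1{24n}\sum_k\omega_k\|y-w_k\|^2$. On the other hand,
$$V^t\le3\|y-z^*\|^2+2\|y-z\|^2+\sum_k\omega_k\|y-w_k\|^2.$$
Hence $\mathbb EV^{t+1}\le(1-\min\{\frac{\gamma\mu}2,\frac1{24n}\})V^t$. The theorem follows from $V^0=\frac32\|z^0-z^*\|^2$. ∎

*Proof of Corollary 2.* Initialization takes $n$ calls. An iteration takes at most $10+\sum_k(\pi_k/n_k)n_k=11$ calls in expectation. Now apply Theorem 2. ∎

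### B.4 Proof of Theorem 3

We hide the coordinates of a chain in random directions, following Woodworth and Srebro [2016] and Carmon et al. [2020]. The chain itself was suggested by the relation between order-preserving and nonexpansive maps in Crandall and Tartar [1980].

Put $\Lambda=\delta\Psi(q)$ and $\Lambda_*=\max\{L,\Lambda\}$. Assuming $\Lambda_*\ge2048n\mu$, we construct problems with constants $(18L,18\delta,\mu)$ that require $\frac{\Lambda_*}{102400\mu}\log\frac1\varepsilon$ expected calls from $z^0=0$. Applying this construction to $(L/18,\delta/18)$ proves the theorem.

**Parameters.** Let $\theta_i=(q_i/i)^{1/3}/\Psi(q)^{2/3}$. Then
$$\sum_i\theta_i=1,\qquad\Lambda^2\theta_i^3=\delta^2q_i/i.\tag{9}$$
If $\Lambda<L$, let $J=\emptyset$. Otherwise let $J=\{i:\frac1{4n}\le\theta_i\le\frac{2L}\Lambda\}$. In the second case $\sum_{i\in J}\theta_i\ge\frac12$. Indeed, the excluded small values sum to at most $\frac14$, and the excluded large values sum to at most $\sum_i\Lambda^2\theta_i^3/(4L^2)\le\frac14$.

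For $i\in J$, let $m_i\ge1$ be the power of two satisfying
$$2L\le\Lambda\theta_im_i<4L.\tag{10}$$
Let $\bar m=\max_{i\in J}m_i$, with $\bar m=1$ if $J=\emptyset$, and let $\alpha=\mu/L$. The assumption on $\Lambda_*$ gives $128\alpha\bar m\le1$. Since $\varepsilon\le e^{-8}$, we can choose a multiple $T$ of $128\bar m$ with
$$1\le\tfrac18\log\tfrac1\varepsilon\le\alpha T\le\tfrac14\log\tfrac1\varepsilon.\tag{11}$$

**Nodes.** The node set $\mathcal N$ consists of *clock nodes* $t=1,\dots,T$ and *keys* $(i,j)$, where $i\in J$ and $1\le j\le T/m_i$. Key $(i,j)$ has the window $W_{ij}=\{(j-1)m_i+1,\dots,jm_i\}$ of clock nodes. For each $i$, the windows are divided into consecutive *groups* of 64. The last window in the group of $W_{ij}$ has index $\hat\jmath=64\lceil j/64\rceil$.

Let $\chi=\sum_{i\in J}\theta_i/m_i\le1$. Each node $a$ has a period $m_a$ and two weights $\vartheta_a,\nu_a$:
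$$(m_a,\vartheta_a,\nu_a)=\begin{cases}(1,\,1,\,1-\chi)&\text{for a clock node},\\(m_i,\,\theta_i,\,\theta_i)&\text{for a key }(i,j).\end{cases}$$
Then $\nu(\mathcal N)=T$. Write $\|x\|_\vartheta^2=\sum_a\vartheta_ax_a^2$, and take rearrangements with respect to $\nu$. Define $N:[0,1]^{\mathcal N}\to[0,1]^{\mathcal N}$ by
$$N_t(x)=1\ \ (t\le3),\qquad N_t(x)=\int_{t-4}^{t-3}x^\downarrow\ \ (t\ge4),\qquad N_{ij}(x)=\frac1{m_i}\sum_{t\in W_{ij}}x_t.$$
Below, $\Delta$ denotes the difference of a quantity at two points.

**Lemma 2.** *The map $N$ preserves the coordinatewise order and satisfies $\|\Delta N\|_\vartheta\le\|\Delta x\|_\vartheta$ and $\|N(x)\|_\vartheta^2\le3+\|x\|_\vartheta^2$. If $x$ vanishes outside a set $\mathcal K$, then $N_t(x)=0$ for $t\ge\nu(\mathcal K)+4$, and $N_{ij}(x)=0$ unless $W_{ij}$ meets $\mathcal K$.*

*Proof.* By Jensen's inequality and (HL), the clock nodes contribute at most $\sum_a\nu_a(\Delta x_a)^2$ to $\|\Delta N\|_\vartheta^2$. By Jensen's inequality, the keys contribute at most $\chi\sum_t(\Delta x_t)^2$. These two bounds sum to $\|\Delta x\|_\vartheta^2$. The second inequality follows because $N(0)$ is the indicator of $\{1,2,3\}$, where $N(x)-N(0)$ vanishes. The order and support properties follow directly from the definitions. ∎

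**The problem.** Give each node a block $z_a\in\mathbb R^D$ and a standard basis vector $u_a\in\mathbb R^D$, so that $d=D|\mathcal N|$. Let $s_a=L/m_a$ and $b_a=\sqrt{\vartheta_a/s_a}$, and let $\Pi$ be the projection onto the unit ball of $\mathbb R^D$. For a small $\eta>0$, define
$$x_a(z)=\big(\langle u_a,\Pi(z_a/b_a)\rangle-\eta\big)_+,\qquad F(z)_a=(\mu+s_a)z_a-s_ab_aN_a(x(z))\,u_a.$$
For $i\in J$, let $S_i(z)$ vanish except on the keys $a=(i,j)$, where
$$S_i(z)_a=-s_ab_a\big(N_{ij}(x(z))-N_{i\hat\jmath}(x(z))\big)u_a.$$
Let $S_i=0$ for $i\notin J$. The components are
$$F_i=H+S_i/q_i,\qquad H=F-\sum_lS_l.$$
They satisfy (2). In the common part $H$, the coefficient of $u_{(i,j)}$ is proportional to $N_{i\hat\jmath}$. Only the component $F_i$ can therefore reveal a key $(i,j)$ before the last window of its group is reached.

**Lemma 3.** *The problem satisfies Assumptions 1 and 2 with constants $(18L,18\delta,\mu)$.*

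*Proof.* We have $\vartheta_a(\Delta x_a)^2\le s_a\|\Delta z_a\|^2$, so Lemma 2 gives $\|\Delta N\|_\vartheta^2\le\sum_as_a\|\Delta z_a\|^2$. Since $s_ab_a=\sqrt{s_a\vartheta_a}$, Cauchy–Schwarz yields
$$\sum_as_ab_a|\Delta N_a|\,\|\Delta z_a\|\le\sum_as_a\|\Delta z_a\|^2.$$
Hence $F$ is $\mu$-strongly monotone. Also $\sum_as_a^2b_a^2(\Delta N_a)^2\le L^2\|\Delta z\|^2$ and $\mu+s_a\le2L$, so $F$ is $3L$-Lipschitz.

Let $v\in\mathbb R^T$ be the clock part of $\Delta x$, so that $\|v\|^2\le L\|\Delta z\|^2$. Let $E_m$ be the orthogonal projection that averages over consecutive windows of length $m$. If $c_1,\dots,c_{64}$ sum to zero, then $\sum_j(c_j-c_{64})^2\le65\sum_jc_j^2$. Apply this to the centered window means of $v$ in each group, and then use (9) and (10):
$$\frac{\|\Delta S_i\|^2}{q_i}\le\frac{65L\theta_i}{q_im_i^2}\|(E_{m_i}-E_{64m_i})v\|^2\le\frac{65\delta^2}{4L}\cdot\frac1i\|(E_{m_i}-E_{64m_i})v\|^2.$$

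If $i<i'$ and $m_i=m_{i'}$, then $(i'/i)^{1/3}\le\theta_i/\theta_{i'}<2$, so $i'<8i$. Thus $\sum_{i:m_i=m}1/i\le3$ for each $m$. The projections are nested, so summing over powers of two $m\le\bar m$ gives
$$\sum_m\|(E_m-E_{64m})v\|^2=\sum_m\big(\|E_mv\|^2-\|E_{64m}v\|^2\big)\le6\|v\|^2.$$
A variance is at most the corresponding second moment, and therefore
$$\sum_iq_i\|\Delta F_i-\Delta F\|^2\le\sum_i\frac{\|\Delta S_i\|^2}{q_i}\le293\,\delta^2\|\Delta z\|^2.$$
Adding $\|\Delta F\|^2\le9L^2\|\Delta z\|^2$ and using $302\le18^2$ completes the proof. ∎

**Lemma 4.** *For sufficiently small $\eta>0$, the solution is $z_a^*=b_a\xi_au_a$, where $\xi\in[0,1]^{\mathcal N}$ and*
$$\|z^*\|^2\le\frac3{2\mu},\qquad\xi_t-\eta\ge\tfrac12e^{-\alpha T}\quad(1\le t\le T).$$
*Neither $\eta$ nor $\xi$ depends on $D$ or on the vectors $u_a$.*

*Proof.* By Lemma 2, the map $\Gamma_\eta(\xi)_a=N_a((\xi-\eta)_+)/(1+\alpha m_a)$ is an order-preserving contraction of $[0,1]^{\mathcal N}$, with factor $1/(1+\alpha)$. Its fixed point $\xi$ depends continuously on $\eta\ge0$. Since $\alpha m_a=\mu/s_a$, the stated point satisfies $F(z^*)=0$. Moreover,
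$$\|\xi\|_\vartheta^2+2\mu\|z^*\|^2\le\sum_a\vartheta_a(1+\mu/s_a)^2\xi_a^2=\|N((\xi-\eta)_+)\|_\vartheta^2\le3+\|\xi\|_\vartheta^2,$$
which gives the first bound.

Now let $\eta=0$, and define $y_t=e^{-\alpha t}$ and $y_{ij}=e^{-\alpha(j+1)m_i}$. We show that $\Gamma_0(y)\ge y$, using $(1+\alpha m_a)^{-1}\ge e^{-\alpha m_a}$. For keys this follows from $N_{ij}(y)\ge e^{-\alpha jm_i}$, and for $t\le3$ it follows from $N_t=1$.

For $t\ge4$, the set $\{a:y_a\ge e^{-\alpha(t-1)}\}$ contains $t-1$ clock nodes and at least $(t-1)/m_i-2$ keys for each $i\in J$. Its $\nu$-measure is at least $(1-\chi)(t-1)+\chi(t-1)-2=t-3$. Hence $N_t(y)\ge e^{-\alpha(t-1)}$, as required.

Iterating $\Gamma_0$ from $y$ shows that $\xi\ge y$ when $\eta=0$. The second bound follows by continuity in $\eta$. ∎

**Revealed nodes.** For a sequence of calls, let $\mathcal K_0=\emptyset$. If call $r+1$ is to component $i$, obtain $\mathcal K_{r+1}$ by adding to $\mathcal K_r$:

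1. all clock nodes $t<\nu(\mathcal K_r)+4$;
2. all keys $(i,j)$ of this component for which $W_{ij}$ meets $\mathcal K_r$;
3. all keys $(l,j)$, $l\in J$, for which $W_{l\hat\jmath}$ meets $\mathcal K_r$.

The clock nodes in $\mathcal K_r$ form an initial segment $\{1,\dots,\tau_r\}$.

**Lemma 5.** *For any sequence of $M$ calls, $\tau_M\ge T/2$ implies $M\ge M_*:=\dfrac{\Lambda_*T}{3200L}$.*

*Proof.* The window of every key in $\mathcal K_r$ meets $\{1,\dots,\tau_r\}$. So $\mathcal K_r$ contains at most $\tau_r/m_i+1$ keys of each $i$, and $\nu(\mathcal K_r)\le\tau_r+1$. It follows that $\tau_{r+1}\le\tau_r+4$ and $M\ge T/8$. This settles the case $\Lambda<L$.

Let $\Lambda\ge L$, and let $c_i$ count the calls to component $i$. A group of $i$ is *visited* if, for some $r<M$, it contains the clock node $\tau_r$ and call $r+1$ is to $i$. At most $c_i$ groups of $i$ are visited. Say that $i\in J$ is *late at $t$* if $t$ lies in one of the windows numbered $33,\dots,63$ within an unvisited group of $i$.

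Fix $t\le T/2$ and choose $r<M$ with $\tau_r<t\le\tau_{r+1}$. Suppose $i$ is late at $t$, and let $g$ be the number of its groups preceding the one that contains $t$. Each of the first $r$ calls that went to $i$ was made with at most $64gm_i$ clock nodes revealed. Also, the last window of the group containing $t$ has not been reached. Rules 2 and 3 have therefore placed at most $64g\le t/m_i-32$ keys of $i$ in $\mathcal K_r$.

Every other $i\in J$ has at most $t/m_i+1$ keys in $\mathcal K_r$. By rule 1,
$$t-4<\nu(\mathcal K_r)\le t+1-33\sum_{i\text{ late at }t}\theta_i,\qquad\text{so}\qquad\sum_{i\text{ late at }t}\theta_i\le\frac5{33}.$$

Sum this over $t\le T/2$. That range contains $T/(128m_i)$ groups of $i$, and each unvisited one contributes $31m_i$ late times. Hence
$$31\sum_{i\in J}\theta_i\Big(\frac T{128}-c_im_i\Big)\le\frac{5T}{66}.$$
Since $\sum_{i\in J}\theta_i\ge\frac12$,
$$\sum_{i\in J}\theta_im_ic_i\ge\Big(\frac1{256}-\frac5{2046}\Big)T\ge\frac T{800}.$$
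By (10), $\theta_im_i<4L/\Lambda$, so $M\ge\sum_ic_i\ge M_*$. ∎

**Conclusion of the proof.** Fix $\eta$ as in Lemma 4 and take $D\ge4(M_*+1)|\mathcal N|/\eta^2$. Draw the vectors $u_a$ independently and uniformly from the standard basis of $\mathbb R^D$.

Fix the random seed of the method. Consider a modified run, limited to fewer than $M_*$ calls, in which call $r+1$ is answered with $x_a(z)$ replaced by zero for all $a\notin\mathcal K_r$. By Lemma 2 and the definition of $F_i$, this answer depends only on the query and on $(u_a)_{a\in\mathcal K_{r+1}}$. The set $\mathcal K_{r+1}$ is determined before any new vector is inspected.

By induction, conditionally on $\mathcal K_0,\dots,\mathcal K_r$ and $(u_a)_{a\in\mathcal K_r}$, the next query or output $z$ is fixed, and the remaining vectors are independent and uniform. A point of the unit ball has at most $\eta^{-2}$ coordinates exceeding $\eta$. Thus each $a\notin\mathcal K_r$ has $x_a(z)>0$ with conditional probability at most $1/(D\eta^2)$. By a union bound, with probability at least $\frac34$ this never happens. On that event the modified and true runs agree up to the call limit.

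Suppose the method makes at most $M_*/4$ expected calls on every problem. By Markov's inequality, it makes fewer than $M_*$ calls with probability at least $\frac34$. By Lemma 5, with probability at least $\frac12$ its output then satisfies $x_t(\hat z)=0$ for all $t>T/2$. For these $t$, nonexpansiveness of $\Pi$ gives
$$\|\hat z_t-z_t^*\|\ge b_t\|\Pi(\hat z_t/b_t)-\xi_tu_t\|\ge b_t(\xi_t-\eta),\qquad b_t^2=1/L.$$
By Lemma 4, (11) and $\varepsilon\le e^{-8}$,
$$\|\hat z-z^*\|^2\ge\frac{\alpha T}{8\mu}e^{-2\alpha T}\ge\frac{\sqrt\varepsilon}{12}\|z^*\|^2>4\varepsilon\|z^*\|^2.$$

The norm $\|z^*\|$ does not depend on the vectors $u_a$. For some fixed choice of them, the expected squared error therefore exceeds $2\varepsilon\|z^0-z^*\|^2$, and the output is not an $\varepsilon$-solution. A correct method must consequently make, on some problem, more than
$$\frac{M_*}4=\frac{\Lambda_*\,\alpha T}{12800\,\mu}\ge\frac{\Lambda_*}{102400\,\mu}\log\frac1\varepsilon$$
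calls in expectation. ∎
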